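# Sealed Forecasts: Learning-Based Pricing with Noisy Data about a Binary Match

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with noisy private data about a binary match proposes a dynamic mechanism to a buyer who learns privately from use. The service is costless, and it is worthless if the match is bad. We allow any finite learning technology that satisfies a nondegeneracy condition, any finite data that never rule out a good match, and any finite mechanism with unrestricted transfers. Payoffs that survive a forward-induction refinement exist and are affine in the seller's forecast. Given the prior, they depend on her data only through the most pessimistic forecast. They are equilibrium payoffs up to an arbitrarily small error. If the match is the buyer's only uncertainty about value, the surviving payoff is unique and is an exact equilibrium payoff. Usage then maximizes a Nash product, the mechanism is a subscription at a sealed rate, and more informative data weakly lower revenue.

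## 1 Introduction

A software vendor scores a prospective client before making an offer. The score is built from the records of similar clients. It is noisy, and the client cannot audit it. The client learns by using the product, whether through occasional successes, occasional failures or slowly accumulating impressions. Each side thus comes to hold private evidence on the same question. What contract does the vendor offer, and which features of her data determine what she earns?

Gan and Wu (2023) pose this as a dynamic informed-principal problem. They solve it when the seller knows the match and the buyer learns from conclusive Poisson rewards. Trials emerge, and data can lower revenue. Their method relies on the Poisson structure. When they turn to a noisily informed seller, they exclude mechanisms that ask her for a report, and they note that this loses generality. They leave open both general learning and the question of which noisy data a seller should collect.

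This paper lifts both restrictions. We keep a binary match, a costless service that is worthless under a bad match, and risk neutrality. The buyer's signals may follow any finite process, and may reveal an idiosyncratic value as well as the match. We require only that some contract can make his bill respond to the match (Assumption 1). The seller may have finitely many forecasts of any kind, provided none rules out a good match.

The analysis starts from one observation. A forecast that stays sealed until billing is correlated with the match, so payments can be arranged as though the match itself were contractible. In particular, the buyer can be insured against paying for a worthless service. The difficulty is that the seller must be willing to report her forecast. Theorem 1 shows that her incentives interact with his through just two inequalities, however many periods and forecasts there are.

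We use this to analyze the signaling game. Call a feasible payoff profile *stable* if no deviation is profitable when the buyer attributes it to the types who gain most from it. Theorem 2, our main result, shows that stable profiles exist and that each is affine in the seller's forecast. Given the prior, they depend on the data only through the lowest forecast. They can be implemented, exactly or to any desired accuracy, with a single sealed bit: whether that forecast occurred.

Under common values, where the match is the only uncertainty about value, Theorem 3 gives the unique stable profile and an equilibrium that attains it. Let $\mu$ be the prior and $\nu_1$ the lowest forecast. Let $N_H$ and $N_L$ be expected usage under a good and a bad match. Equilibrium usage maximizes

$$
(N_H-N_L)^{1-\nu_1/\mu}\,\big(\nu_1N_H+(1-\nu_1)N_L\big)^{\nu_1/\mu}.
$$

As the data become uninformative, this objective becomes total usage. As $\nu_1\to0$, it becomes the gap between the two matches, which is what Gan and Wu's free trial maximizes when the reward size is known.

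Three conclusions about data follow. Under common values, better data weakly reduce stable revenue. With or without common values, information that leaves the lowest forecast unchanged has no effect on stable revenue. Finally, with common values, i.i.d. signals and fixed noisy data, every type's stable payoff approaches her full-information payoff exponentially fast in the horizon. The same holds for Gan and Wu's reward technology when the data are noisy enough.

Section 2 gives the model and Section 3 the benchmarks. Section 4 characterizes incentive-compatible mechanisms, and Section 5 characterizes stable payoffs. Section 6 treats common values. Section 7 covers long horizons and the limits of the results.

### 1.1 Literature

The informed-principal framework is due to Myerson (1983) and Maskin and Tirole (1990, 1992). In the common-value model of Maskin and Tirole (1992), and in the bilateral trade model with independent types of Nishimura (2022), refinement selects the best allocation that would remain incentive compatible if the principal's type were disclosed. Here concealment is valuable and survives refinement. Koessler and Skreta (2016) show that the ex-ante optimum is an equilibrium in a static sale with independent types.

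Using a correlated signal to mimic contingent payments is the idea of Crémer and McLean (1988) and Riordan and Sappington (1988). Cella (2008), Severinov (2008) and Skreta (2011) show that informed principals can gain from correlation in static settings. In our model the correlation arises from the buyer's learning, which the mechanism controls. Our contribution is the resulting characterization of refined equilibrium payoffs.

The refinement follows the logic of Cho and Kreps (1987), in a form close to the belief restrictions of Gale (1996) and Guerrieri, Shimer and Wright (2010). It is related to the strong neologism-proofness of Mylovanov and Tröger (2012), which also lets beliefs rest on types who do not gain most. The idea that types trade slack in the agent's constraints at competitive prices comes from Maskin and Tirole (1990). They and Mylovanov and Tröger also use auxiliary games to construct off-path beliefs, as we do.

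Making a privately informed evaluator indifferent, and letting his report trigger termination, is familiar from MacLeod (2003) and Fuchs (2007). Inderst and Ottaviani (2013) and Wang and Özkan-Seely (2018) study refunds and trials as signals within given classes of contracts. Daley and Green (2014) study signaling when noisy evidence arrives publicly.

## 2 Baseline Model

**General Setting.** A seller (she) serves a buyer (he) in periods $t=1,\dots,T$. The match is $\theta\in\{H,L\}$. In each period the buyer receives a version $a_t$ from a finite set that includes "no service." He observes the version. He then privately observes a signal $y_t$ from a finite set, drawn from a kernel $P_\theta(\cdot\mid a^t,y^{t-1})$. Superscripts denote histories. The kernels are arbitrary.

**Outcomes and Payoffs.** Both parties are risk neutral. The seller's payoff is the buyer's total payment, which may be any real number. The buyer's gross payoff is $u(a^T,y^T)\ge0$ if $\theta=H$ and zero if $\theta=L$. We take $u=0$ if he is never served. Whatever he observes of his payoff is included in his signals. We say that *values are common* if $u$ depends only on $a^T$.

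**Beliefs and Information.** The seller privately observes a type $k\in\{1,\dots,K\}$, where $K\ge2$. Type $k$ has probability $f_k>0$ and *forecast* $\nu_k=\Pr(H\mid k)$, with

$$0<\nu_1<\dots<\nu_K\le1 .$$

Given $\theta$, the signal kernels do not depend on $k$. The prior is $\mu=\sum_kf_k\nu_k$. Two constants in $(0,1)$ recur:

$$
\rho=1-\frac{\nu_1}{\mu},\qquad
\ell=\frac{\Pr(k=1\mid H)}{\Pr(k=1\mid L)}=\frac{\nu_1(1-\mu)}{\mu(1-\nu_1)} .
$$

They satisfy $\rho=(1-\nu_1)(1-\ell)$.

**Timing.**

1. Nature draws $(k,\theta)$, and the seller sees $k$.
2. The seller proposes a mechanism.
3. The buyer accepts or rejects. Rejection means no service and no payment.
4. An accepted mechanism is played, and the payment is settled at the end.

**Mechanism.** A mechanism is any finite extensive game form with perfect recall that selects a version in each period and a final payment. It may randomize, and it may take public or private messages from either party at any time. It learns about $k$, $\theta$ and the signals only through these messages. The final payment is enforceable, for instance through a deposit.

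**Strategies and Equilibrium.** After a proposal, the buyer holds a belief $b$ over seller types. Write $\mu_b=\sum_kb_k\nu_k$. A *continuation equilibrium* is a sequential equilibrium of stages 3 and 4 when $k$ is drawn from $b$, with zero-probability types treated as trembles. It yields a profile $\Pi=(\Pi_1,\dots,\Pi_K)$ of seller payoffs and a buyer payoff $U\ge0$.

An *equilibrium* assigns a belief and a continuation equilibrium to every proposal. Beliefs obey Bayes' rule on path, and each type proposes optimally. Following Myerson's (1983) inscrutability principle, we let all types propose the same mechanism. A profile is *attainable* if it arises in a continuation equilibrium at $b=f$. It is *feasible* if it is a limit of attainable profiles.

**Applications.** The model accommodates discounting, service tiers and serially dependent signals. We use two examples, in both of which service is either on or off.

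- *Gradual learning.* Here $u$ is the number of periods served. Each such period gives an i.i.d. signal whose law differs between $H$ and $L$. Values are common.
- *Conclusive rewards.* This is Gan and Wu's technology in discrete time. Under $H$, each period of service gives an observed reward with probability $r\in(0,1)$. Under $L$ there are none. All rewards have the same size $v$, which is initially unknown and has finite support, mean $1$ and minimum $\underline v>0$. The payoff $u$ is the sum of the rewards.

## 3 First-Best Benchmark

An *allocation rule* draws a hidden seed from a finite set and chooses each version as a function of the seed and past reported signals. Let $E_\theta$ denote expectation when signals come from $P_\theta$ and are reported truthfully. Let $S^*$ be the maximum of $E_H[u]$ over allocation rules. If her type were public, seller $k$ would sell unrestricted use for $\nu_kS^*$. First-best revenue is $\mu S^*$.

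A second benchmark supposes that payments can depend on $\theta$. A *contingent contract* consists of an allocation rule and two functions $p$ and $n$ of the seed and the reports. We read $p$ as the bill under $H$ and $n$ as the bill under $L$. The contract is *incentive compatible* (IC) if truthful reporting maximizes

$$
(\text{expectation of }u-p\text{ under }H)-(\text{expectation of }n\text{ under }L)
$$

over all reporting strategies. This is an ordinary single-agent constraint. It involves neither the data nor the prior, because prior odds can be absorbed into $n$.

We summarize a contract by

$$
S=E_H[u],\qquad D=E_H[p]-E_L[p],\qquad J=E_H[n]-E_L[n].
$$

Thus $S$ is surplus, while $D$ and $J$ measure how much each bill responds to favorable experience. For $\nu\in[0,1]$, put

$$\Delta_\nu=(1-\nu)D-\nu J .$$

Let $\mathcal W$ be the set of triples $(S,D,J)$ of IC contracts, and let $\overline{\mathcal W}$ be its closure. A lottery over IC contracts is IC, so $\mathcal W$ is convex. It contains $(S^*,0,0)$, which comes from the *efficient contract*: an efficient rule with no bills.

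For an allocation rule under common values, write $N_\theta=E_\theta[u]$, and call $G=N_H-N_L$ its *gap*.

**Lemma 1.** *Every IC contract has $\Delta_\nu\le S\le S^*$. Under common values, it has $D\le G$ and $J\ge0$. Moreover, under common values, any allocation rule with $p=u$ and $n=0$ is IC and attains both bounds.*

*Proof.* The buyer can ignore his signals and report a sequence simulated from $P_L$. In both states, the seed and the reports then have the law they have under truthful reporting in state $L$. If his resulting gross payoff under $H$ is $\hat u_L$, then IC gives $D\le S-\hat u_L$. Simulating from $P_H$ gives $J\ge\hat u_H-S$ in the same way. Since $\hat u_\theta\ge0$, we get $\Delta_\nu\le S$.

Under common values, $\hat u_\theta=N_\theta$ and $S=N_H$. With $p=u$ and $n=0$, every reporting strategy earns zero. ∎

We maintain the following condition from now on.

**Assumption 1.** Some IC contract has $n=0$ and $D>0$.

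Under common values, this says that some allocation rule has a positive gap. It holds in both examples when $T\ge2$. With conclusive rewards, serve for one period and then offer the remainder at its value to a buyer with the highest $v$.

## 4 Dynamic Mechanisms

### 4.1 IC-IR Mechanisms

If a seller with forecast $\nu$ behaves like type $k$, her expected revenue is affine in $\nu$. Call its slope $d_k$. No type wants to imitate $k$ exactly when $d_k$ lies in

$$
I_k(\Pi)=\{d:\ \Pi_j\ge\Pi_k+(\nu_j-\nu_k)d\ \text{ for all }j\}.
$$

These sets are all nonempty if and only if $\Pi$ is convex as a function of the forecast. In that case $I_k(\Pi)$ is the interval between the left and right difference quotients at $\nu_k$. The intervals are ordered and cover $\mathbb R$. The first is unbounded below and the last is unbounded above.

**Theorem 1.** *If $(\Pi,U)$ arises in a continuation equilibrium at belief $b$, then there are $(S,D,J)\in\mathcal W$ and slopes $d_k\in I_k(\Pi)$ such that*

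$$\sum_kb_k\nu_k(D-d_k)\ge0,\tag{1a}$$

$$\sum_kb_k\big((1-\nu_k)d_k-\nu_kJ\big)\ge0,\tag{1b}$$

$$\sum_kb_k(\nu_kS-\Pi_k)=U\ge0.\tag{1c}$$

*If $b$ has full support, these conditions are also sufficient. The outcome is then implemented by a mechanism in which the seller makes one sealed report, which affects only the payment.*

The learning technology enters only through $\mathcal W$, and $\mathcal W$ does not depend on the data. Under common values, Lemma 1 removes the buyer's dynamic constraints altogether.

**Corollary 1.** *Under common values, $\Pi$ is attainable if and only if (1a)–(1c) hold at $b=f$ for some $U$ and some slopes $d_k\in I_k(\Pi)$, with $(S,D,J)=(N_H,G,0)$ for some allocation rule.*

### 4.2 Proof of Theorem 1

**Necessity.** Fix a continuation equilibrium, and extend the strategies arbitrarily to impossible histories. Let $d_k$ be the expected payment under $H$ minus that under $L$ when the seller follows type $k$'s strategy. Any type can follow that strategy, so $d_k\in I_k(\Pi)$.

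Build a contingent contract as follows. Secretly draw $k$ with probability $b_k\nu_k/\mu_b$. Run the mechanism internally, using type $k$'s strategy and applying the buyer's equilibrium strategy to his reported signals. Let $p$ be the resulting payment, and let $n=p(1-\nu_k)/\nu_k$.

Take any reporting strategy in this contract. Its payoff, multiplied by $\mu_b$, equals the buyer's payoff in the original game when he applies his equilibrium strategy to the same misreported signals. That deviation is available to him, so the contract is IC. By construction,

$$
\mu_bD=\sum_kb_k\nu_kd_k,\qquad
\mu_bJ=\sum_kb_k(1-\nu_k)d_k,\qquad
\mu_bS=U+\sum_kb_k\Pi_k .
$$

**Sufficiency.** We first remove the slack. Let $X_H,X_L\ge0$ be the left sides of (1a) and (1b). Lower $d_1$ and raise $d_K$ by

$$
\frac{(1-\nu_K)X_H+\nu_KX_L}{b_1(\nu_K-\nu_1)}
\qquad\text{and}\qquad
\frac{(1-\nu_1)X_H+\nu_1X_L}{b_K(\nu_K-\nu_1)},
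$$

respectively. The slopes stay in their intervals, and (1a) and (1b) become equalities.

Take an IC contract with triple $(S,D,J)$. If the law of the seed and the truthful reports differs between $H$ and $L$, choose a function $\varphi$ of them with $E_H\varphi-E_L\varphi=1$. Otherwise $D=J=0$, so $\sum b_kd_k=\sum b_k\nu_kd_k=0$. Because $d_k$ is nondecreasing and $b$ has full support, every $d_k$ is then zero, and we take $\varphi=0$.

For $1<k<K$, let $p_k=d_k\varphi$. Define $p_1$ and $p_K$ pointwise by

$$
\sum_kb_k\nu_kp_k=\mu_b\,p,\qquad \sum_kb_k(1-\nu_k)p_k=\mu_b\,n.\tag{2}
$$

This two-by-two system is nonsingular because $\nu_1\ne\nu_K$. Applying $E_H-E_L$ to it gives the equality versions of (1a) and (1b). Hence $E_Hp_k-E_Lp_k=d_k$ for every $k$.

The mechanism takes a sealed report $k$, runs the contract's allocation rule, and charges $p_k$ plus a constant. The constant is chosen so that a truthful type $k$ earns $\Pi_k$. The seller is truthful because $d_k\in I_k(\Pi)$.

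By (2), the buyer's payoff from any reporting strategy is a constant plus $\mu_b$ times his payoff in the contingent contract. So he is truthful, and he accepts because he earns $U\ge0$. Nothing he sees before billing depends on the seller's report, so Bayes' rule determines all his beliefs. Letting him reoptimize after his own deviations completes a sequential equilibrium. ∎

### 4.3 Affine Payoffs

Multiply (1a) by $1-\nu$ and (1b) by $\nu$, and add. This gives

$$
\mu_b\Delta_\nu\ge\sum_kb_k(\nu_k-\nu)d_k\qquad\text{for all }\nu\in[0,1].\tag{3}
$$

For increasing affine profiles, only two values of $\nu$ matter.

**Lemma 2.** *Let $\Pi_k=\mu\bar S+B(\nu_k-\mu)$ with $B>0$. Then $\Pi$ is feasible if and only if some point of $\overline{\mathcal W}$ has*

$$S\ge\bar S,\qquad \Delta_{\nu_1}\ge\rho B,\qquad \Delta_\mu\ge0 .$$

*If such a point lies in $\mathcal W$, then $\Pi$ is attained by a mechanism in which the seller reports only whether $k=1$. Any feasible profile of this form is a limit of profiles attained in this way.*

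The proof is in the appendix.

## 5 Equilibrium Analysis

### 5.1 The Refinement

Suppose the seller makes an unexpected proposal. If its fixed fee were lowered gradually, with play otherwise unchanged, the last types still willing to make it would be those who gain most. We ask that the proposal be unprofitable when the buyer attributes it to those types.

**Definition 1.** A profile $\Pi$ is *blocked* if some mechanism, belief $b$ and continuation equilibrium yield payoffs $\Pi'$ such that $g=\max_k(\Pi'_k-\Pi_k)$ is positive and every type in the support of $b$ gains exactly $g$. A profile is *stable* if it is feasible and not blocked.

A block may use any continuation equilibrium. We do not claim that stability coincides with D1 or with Kohlberg–Mertens stability. It does deter every deviation.

**Proposition 1.** *If $\Pi$ is stable, then every proposal admits a belief and a continuation equilibrium in which no type $k$ earns more than $\Pi_k$. Hence an attainable stable profile is an equilibrium payoff. For every $\varepsilon>0$, any stable profile is within $\varepsilon$ of the payoffs of strategies that meet all the equilibrium conditions, except that a seller type may gain up to $\varepsilon$ by changing her proposal.*

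### 5.2 Equilibrium Payoffs

For $\lambda\ge0$ and $\hat\nu\in[0,1]$, define

$$
V=V(\lambda,\hat\nu)=\sup_{\mathcal W}\,\{S+\lambda\Delta_{\hat\nu}\},\qquad B=\frac{V}{1+\lambda}.
$$

The efficient contract and Lemma 1 give $S^*\le V\le(1+\lambda)S^*$. Assumption 1 gives $S^*>0$, so $B>0$. The associated *payoff line* is

$$
\Lambda(\nu)=B(\nu+\lambda\hat\nu)=\nu V+\lambda(\hat\nu-\nu)B.\tag{4}
$$

**Theorem 2.** *In the model of Section 2, under Assumption 1:*

1. *A stable profile exists.*
2. *A profile is stable if and only if it is feasible and $\Pi_k=\Lambda(\nu_k)$ for all $k$, for some $\lambda\ge0$ and $\hat\nu\in[\nu_1,\mu]$.*
3. *Two data structures with the same prior $\mu$ and the same lowest forecast $\nu_1$ have the same stable payoff lines, and hence the same stable revenues.*

For intuition, view the room in (1a) and (1b) as two scarce resources. A type whose revenue rises with favorable experience uses the first in proportion to $\nu_k$. She supplies the second in proportion to $1-\nu_k$. Stability puts a price on each resource and pays every type her marginal contribution. The line (4) solves the resulting equations.

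The lowest forecast matters because it is the cheapest source of insurance for the buyer. A usage rebate paid after that forecast is concentrated as heavily as possible on bad matches. The rebate can be scaled up freely against a fixed fee, since only a still more pessimistic seller would find the trade attractive. No other forecast is needed.

### 5.3 Proof of Theorem 2

By (1c) and (3), every continuation equilibrium satisfies, for all $\lambda\ge0$ and $\hat\nu\in[0,1]$,

$$
\sum_kb_k\big[\nu_kV+\lambda(\hat\nu-\nu_k)d_k-\Pi_k\big]\ge0.\tag{5}
$$

#### 5.3.1 Payoff lines are not blocked

Let $\hat\nu\in[\nu_1,\nu_K]$. Suppose that payoffs $\Pi'$, with belief $b$ and slopes $d_k$, block the line with gain $g>0$. For $k$ in the support of $b$ and any $j$,

$$(\nu_j-\nu_k)d_k\le\Pi'_j-\Pi'_k\le(\nu_j-\nu_k)B .$$

A convex combination of the cases $j=1$ and $j=K$ gives $(\hat\nu-\nu_k)d_k\le(\hat\nu-\nu_k)B$. Apply (5) to $\Pi'$. By (4), each bracket with positive weight is at most $\Lambda(\nu_k)-\Pi'_k=-g$. This is a contradiction.

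#### 5.3.2 Stable profiles are payoff lines

Let $\Pi$ be stable. As a limit of convex profiles, it is convex. Let $\mathcal C\subset\mathbb R^3$ collect the left sides of (1a)–(1c), as $b$ ranges over all beliefs, $d_k$ over $I_k(\Pi)$, and $(S,D,J)$ over $\mathcal W$. This set is convex. Indeed, the three expressions are linear in $b$, the products $b_kd_k$ and the vector $\mu_b(S,D,J)$, and these jointly range over a convex set.

The set $\mathcal C$ contains no strictly positive vector. If it did, we could perturb $b$ to have full support. Theorem 1 would then implement $\Pi+g$ at $b$ for a small constant $g>0$, which blocks $\Pi$.

Separate $\mathcal C$ from the open positive orthant, and evaluate at degenerate beliefs. We obtain $(\alpha,\beta,\gamma)\ge0$, not all zero, such that

$$
\nu_k(\gamma S+\alpha D-\beta J)+\big(\beta(1-\nu_k)-\alpha\nu_k\big)d\le\gamma\Pi_k\tag{6}
$$

for all $k$, all $d\in I_k(\Pi)$ and all $(S,D,J)\in\mathcal W$.

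We claim that $\gamma>0$. Suppose not. Choose $k$ with $0\in I_k(\Pi)$ and use the contract of Assumption 1. This gives $\alpha=0$, so $\beta>0$. The efficient contract then gives $(1-\nu_k)d\le0$ for all $k$ and all $d\in I_k(\Pi)$. It follows that $\nu_K=1$ and that $\Pi$ is nonincreasing. Feasibility now implies $\Pi_K\le\mu S^*$. Offer unrestricted use at a flat price in $(\mu S^*,S^*)$. A buyer who is sure of type $K$ accepts, and type $K$ gains most. This blocks $\Pi$, and the claim follows.

Normalize $\gamma=1$, and write $\lambda=\alpha+\beta$ and $\beta=\lambda\hat\nu$. If $\lambda=0$, set $\hat\nu=\nu_1$. The coefficient of $d$ in (6) is $\lambda(\hat\nu-\nu_k)$. Since $I_1$ is unbounded below and $I_K$ is unbounded above, $\hat\nu\in[\nu_1,\nu_K]$.

Let $k'$ be the neighbor of $k$ in the direction of $\hat\nu$, or either neighbor if $\nu_k=\hat\nu$. Put

$$c_k=\frac{\lambda|\hat\nu-\nu_k|}{|\nu_{k'}-\nu_k|}.$$

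For any convex profile, the maximum of $\lambda(\hat\nu-\nu_k)d$ over $I_k$ equals $c_k(\Pi_{k'}-\Pi_k)$. Thus (6) gives

$$
\Pi_k\ge\nu_kV+c_k(\Pi_{k'}-\Pi_k)\qquad\text{for every }k.\tag{7}
$$

By (5), the $f$-weighted sum of these inequalities holds in the reverse direction for every attainable profile. By continuity, it also does so for $\Pi$. Since $f$ has full support, each inequality in (7) is an equality.

By (4), the profile $\Lambda(\nu_k)$ solves the same equations. The difference $e_k=\Pi_k-\Lambda(\nu_k)$ therefore satisfies $(1+c_k)e_k=c_ke_{k'}$. Evaluating this at a $k$ that maximizes $|e_k|$ shows that $e=0$.

Finally, feasibility gives $\Lambda(\mu)\le\mu S^*\le\mu V$. By (4), this implies $\hat\nu\le\mu$ when $\lambda>0$. This proves part 2. Part 3 follows because $V$ does not involve the data, while the range of $\hat\nu$ and the test in Lemma 2 involve only $\mu$ and $\nu_1$.

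#### 5.3.3 Existence

Let $Z$ be the set of points of $\overline{\mathcal W}$ with $\Delta_{\nu_1}\ge-1$ and $\Delta_\mu\ge-1$. It is convex. It is also compact, by Lemma 1 and because $(\Delta_{\nu_1},\Delta_\mu)$ determines $(D,J)$.

Let $D_0>0$ come from Assumption 1, and fix $M$ with

$$M(1-\mu)D_0>\frac{S^*}{1-\rho}.$$

This is possible because $1-\rho=\nu_1/\mu>0$. Let $Q=\{(\lambda_1,\lambda_2)\ge0:\lambda_1+\lambda_2\le M\}$. On $Q$, define the continuous functions

$$
\tilde V=\max_Z\{S+\lambda_1\Delta_{\nu_1}+\lambda_2\Delta_\mu\},\qquad
\tilde B=\frac{\tilde V}{1+\lambda_1+\lambda_2}.
$$

Map each point of $Z\times Q$ to the product of two sets. The first is the set of maximizers defining $\tilde V$. The second is the set of $(\lambda_1',\lambda_2')\in Q$ that minimize

$$\lambda_1'(\Delta_{\nu_1}-\rho\tilde B)+\lambda_2'\Delta_\mu .$$

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point.

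Suppose that the minimum is negative at the fixed point. Then $\lambda_1+\lambda_2=M$, and

$$\tilde V<S+\lambda_1\rho\tilde B\le S^*+\rho\tilde V .$$

But the contract of Assumption 1 gives $\tilde V\ge M(1-\mu)D_0$. This contradicts the choice of $M$. So the minimum is zero, which means that

$$\Delta_{\nu_1}\ge\rho\tilde B,\qquad\Delta_\mu\ge0,\qquad\tilde V=S+\lambda_1\rho\tilde B .$$

The two constraints defining $Z$ are slack, so by convexity the maximizer is optimal over all of $\overline{\mathcal W}$. Set $\lambda=\lambda_1+\lambda_2$, and choose $\hat\nu\in[\nu_1,\mu]$ with $\lambda\hat\nu=\lambda_1\nu_1+\lambda_2\mu$. Then $\tilde V=V$ and $\tilde B=B$, and (4) gives

$$\Lambda(\mu)=\mu V-\lambda_1(\mu-\nu_1)B=\mu S .$$

The line is feasible by Lemma 2, and so it is stable by part 2. ∎

## 6 Common Values

Under common values, the stable outcome has a closed form and a simple implementation.

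**Definition 2.** In a *sealed subscription*, the seller secretly selects one of two posted tariffs. Each consists of a fixed fee and a rate $q$. The buyer chooses versions freely. At the end the selected tariff is opened, and he pays its fee plus $q\,u(a^T)$.

**Theorem 3.** *Suppose that values are common and Assumption 1 holds. There is exactly one stable profile, and it is an equilibrium payoff. Among allocation rules with $N_H\ge N_L$, a unique pair $(N_H,N_L)$ maximizes*

$$
(N_H-N_L)^{\rho}\,\big(\nu_1N_H+(1-\nu_1)N_L\big)^{1-\rho}.\tag{8}
$$

*Ex-ante revenue is $\mu N_H$, and*

$$
\Pi_k=\mu\big(\nu_1N_H+(1-\nu_1)N_L\big)+(\nu_k-\nu_1)\,\frac{N_H-N_L}{1-\ell}.\tag{9}
$$

*The outcome is implemented by a sealed subscription. Every type $k\ge2$ selects the rate $1/(1-\ell)$. Type $1$ selects the nonpositive rate that makes $E[q\mid L]=0$.*

These rates also satisfy $E[q\mid H]=1$, so the usage charge is an unbiased estimate of the value delivered. The buyer is then willing to follow any usage rule, whatever he learns. His usage in turn disciplines the seller, because choosing the high rate is a bet that he will keep using the service.

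The proof, in the appendix, also shows that the equilibrium rule maximizes $N_H-\kappa N_L$ for some $\kappa\in[0,1)$. It is thus an ordinary experimentation policy. A buyer would be willing to choose it at the posted rate $c$ that solves $(1-\mu)c=\kappa\mu(1-c)$.

**Example.** Take gradual learning with $T=2$ and a binary signal that is correct with probability $0.8$. Let the forecasts be $1/4$ and $3/4$, equally likely. The maximizer of (8) serves in the first period and continues after a good signal, so $(N_H,N_L)=(1.8,1.2)$.

| Forecast | Fixed fee | Rate per use | Stable payoff | Full-information payoff |
|---|---|---|---|---|
| $1/4$ | $1.35$ | $-0.5$ | $0.675$ | $0.5$ |
| $3/4$ | $-1.35$ | $1.5$ | $1.125$ | $1.5$ |

The optimistic seller in effect offers an almost free first use. The pessimistic seller charges a fee and rebates usage. Payoffs rise in the forecast with slope $0.9$. By Lemma 1, no tariff disclosed to the buyer can have a slope above the largest gap, $0.6$. The seal is therefore essential here.

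**Welfare Implications.** Gan and Wu's conclusion that data can hurt the seller becomes a monotone comparison.

**Proposition 2.** *Suppose that values are common and Assumption 1 holds, and fix $\mu$.*

1. *Stable revenue is nondecreasing in $\nu_1$. Hence Blackwell-better data weakly lower it.*
2. *If every signal history possible under $L$ is possible under $H$, stable revenue is strictly below $\mu S^*$.*
3. *As $\nu_1\to0$, the stable line converges to $\mu N_L+\nu G$, evaluated at a rule that maximizes $G$ and, subject to that, $N_H$.*

With conclusive rewards of known size, a rule that serves $t$ periods in the absence of a reward has gap at most $r(1-(1-r)^t)(T-t)$. A trial of length $t$ attains this bound. The limit in part 3 is then the discrete-time counterpart of the seller's best D1 outcome in Gan and Wu's Proposition 6.

## 7 Extensions and Discussion

### 7.1 Long Horizons

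In Gan and Wu's D1 outcomes, the seller knows the match and charges the monopoly price after the trial. If that price excludes some buyers, the lost surplus grows linearly in $T$. Noise in the data can change this.

**Proposition 3.** *Fix the data and let $T$ grow. Suppose that the technology is either gradual learning, or conclusive rewards with $\underline v>1-\ell$. Then there are constants $C,c>0$ such that every stable profile satisfies*

$$|\Pi_k-\nu_kS^*|\le Ce^{-cT}\qquad\text{for all }k .$$

The sealed rate magnifies the response of revenue to the match by the factor $1/(1-\ell)$. The seller can therefore afford a trial that lasts a fixed fraction of the horizon. Such a trial almost never ends a good match.

### 7.2 Discussion

**The Value of Data.** Theorem 2 speaks to Gan and Wu's question about what to collect. Suppose that data are free to gather and have a separate use whose value rises in the Blackwell order. Among data with a given prior and lowest forecast, the most informative have just two forecasts, $\nu_1$ and $1$. By part 3 of the theorem, moving to these data leaves the set of stable revenues unchanged. The seller can thus confine herself to data that sometimes confirm a good match and otherwise say nothing more. Her remaining choice is $\nu_1$, and under common values (8) gives its cost.

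**Scope.** Without common values, we have proved neither uniqueness nor exact attainment, and computing $V$ remains a dynamic screening problem. The two-inequality characterization uses the binary match. Data that can rule out a good match, including Gan and Wu's perfect data, appear here only as the limit in Proposition 2. Finally, transfers are unrestricted. Sealed rates are large when the data are weak or the lowest forecast is rare, so the results need not survive tight limits on liability.

## Appendix: Omitted Proofs

### A.1 Omitted Proofs for Sections 4 and 5

**Proof of Lemma 2.** *Necessity.* Let $\Pi'$ be attainable, with a triple and slopes as in Theorem 1. We have $(\nu_k-\nu_1)d_k\ge\Pi'_k-\Pi'_1$, and $d_k$ is nondecreasing. So (1c) and (3) give

$$
\mu S\ge\sum_kf_k\Pi'_k,\qquad
\mu\Delta_{\nu_1}\ge\sum_kf_k\Pi'_k-\Pi'_1,\qquad
\Delta_\mu\ge0 .
$$

Along a sequence $\Pi'\to\Pi$, these bounds and Lemma 1 keep the triples bounded. Any limit point has the required properties, because $\sum_kf_k\Pi_k-\Pi_1=\mu\rho B$.

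*Sufficiency.* Suppose first that the point lies in $\mathcal W$. Mix it with the efficient contract until $\Delta_{\nu_1}=\rho B$. The other two conditions are preserved. Merge types $2,\dots,K$ into one type, whose forecast is their conditional mean. Give it slope $B$, and give type $1$ the slope

$$d_1=B-\frac{\mu\Delta_\mu}{f_1(\mu-\nu_1)}\le B .$$

Then (3) holds with equality at $\nu=\nu_1$ and at $\nu=\mu$. Both sides are affine in $\nu$, so it also holds with equality at $0$ and $1$. These cases are (1a) and (1b). Condition (1c) holds with $U=\mu(S-\bar S)$.

Theorem 1 gives a mechanism with two reports. The merged type's report yields the payoff line $\Pi$. The other report yields a weakly flatter line that meets it at $\nu_1$. So every original type $k\ge2$ is willing to send the merged report, and the buyer's problem is unchanged.

If the point lies only in $\overline{\mathcal W}$, approximate it from $\mathcal W$. Mix the approximations with a vanishing weight on the contract of Assumption 1, so that $\Delta_\mu\ge0$ throughout. The preceding argument eventually attains the lines with mean $\mu\min\{S,\bar S\}$ and slope $\min\{\Delta_{\nu_1}/\rho,B\}$. These converge to $\Pi$. ∎

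**Proof of Proposition 1.** Fix a mechanism. Add a player who moves first and chooses the seller's type $k$, unobserved by the buyer. Nature then draws $H$ with probability $\nu_k$. The new player's payoff is the final payment minus $\Pi_k$.

Every finite game with perfect recall has a sequential equilibrium (Kreps and Wilson, 1982). Take one, and let $b$ be the new player's mixed strategy. The remaining strategies form a continuation equilibrium at $b$, with payoffs $\Pi'$. The new player optimizes, so $b$ is supported on the maximizers of $\Pi'_k-\Pi_k$. Since $\Pi$ is not blocked, $\Pi'\le\Pi$.

Use these continuations off path. On path, let all types propose a mechanism that attains $\Pi$, or one that attains a profile within $\varepsilon$ of it. ∎

### A.2 Omitted Proofs for Section 6

For a stable line with parameters $(\lambda,\hat\nu)$, write $\Lambda(\mu)=\mu\bar S$. By (4),

$$
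V=\bar S+\lambda(1-\hat\nu/\mu)B,\qquad \bar S=(1+\lambda\hat\nu/\mu)B.\tag{10}
$$

**Proof of Theorem 3.** The pairs $(N_H,G)$ of allocation rules form a polytope. By Lemma 1,

$$V=\max\{N_H+\lambda(1-\hat\nu)G\}.$$

Take any stable profile; one exists by Theorem 2. By Lemmas 1 and 2, some rule has $N_H\ge\bar S$ and $(1-\nu_1)G\ge\rho B$. For this rule,

$$
\bar S+\lambda\Big(1-\frac{\hat\nu}{\mu}\Big)B=V\ \ge\ N_H+\lambda(1-\hat\nu)G\ \ge\ \bar S+\lambda(1-\hat\nu)\frac{1-\nu_1/\mu}{1-\nu_1}B .
$$

The ratio $(1-\nu/\mu)/(1-\nu)$ is strictly decreasing in $\nu$. If $\lambda>0$, it follows that

$$\hat\nu=\nu_1,\qquad N_H=\bar S,\qquad(1-\nu_1)G=\rho B .$$

If $\lambda=0$, we may set $\hat\nu=\nu_1$, and $N_H=\bar S=S^*$. Mixing with an efficient rule that ignores signals, and so has zero gap, gives the same three equalities.

Put $X=(1-\nu_1)G$ and $Y=N_H-X=\nu_1N_H+(1-\nu_1)N_L$. The equalities and (10) give

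$$(1+\lambda)X=\rho V,\qquad Y=(1-\rho)V.\tag{11}$$

Any other rule satisfies $Y'+(1+\lambda)X'\le V$, that is,

$$\rho\frac{X'}{X}+(1-\rho)\frac{Y'}{Y}\le1 .$$

By the weighted arithmetic-geometric mean inequality, $(X,Y)$ is the unique maximizer of $X^\rho Y^{1-\rho}$ among rules with nonnegative gap. This objective is a constant multiple of (8). The maximizer determines $B=X/\rho=G/(1-\ell)$ and $\Pi_1=\mu\bar S-\mu\rho B=\mu Y$. This proves uniqueness and (9).

For the implementation, let $w=\Pr(k=1\mid L)$. The two rates are $q_+=1/(1-\ell)$ and $q_1=-q_+(1-w)/w$. Then $E[q\mid L]=0$ and

$$E[q\mid H]=\ell wq_1+(1-\ell w)q_+=1 .$$

Every usage rule therefore gives the buyer the same payoff, so he is willing to follow the maximizer of (8).

A tariff with rate $q$ has slope $qG$. Choose the fees so that both tariffs give type $1$ the payoff $\Pi_1$. The high-rate tariff yields (9), and the other has nonpositive slope, so the seller selects as described. The buyer earns $\mu N_H-\sum_kf_k\Pi_k=0$ and accepts. Proposition 1 completes the equilibrium. ∎

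**Proof of Proposition 2.** Put $\alpha=\lambda(1-\nu_1)$. The stable rule maximizes $N_H+\alpha G$ and has $G>0$. Eliminating $V$ from (11) gives $(\mu-\nu_1)N_L=\nu_1(1-\mu+\alpha)G$. Hence $N_L>0$ and

$$\frac{\mu}{\nu_1}-1=(1-\mu+\alpha)\frac{G}{N_L}.\tag{12}$$

*Part 1.* Let $\nu_1'>\nu_1$, and suppose that $N_H'<N_H$. Optimality of the primed rule requires $G'>G$. Adding the two optimality conditions gives $(\alpha'-\alpha)(G'-G)\ge0$, so $\alpha'\ge\alpha$. Also $N_L'<N_L$. The right side of (12) thus rises while the left side falls, which is impossible. Finally, a mean-preserving spread of forecasts weakly lowers the lowest one.

*Part 2.* A rule with $N_H=S^*$ maximizes $u$ almost surely under $H$. By hypothesis it also does so under $L$, so its gap is zero. The stable rule has a positive gap.

*Part 3.* Compare the stable rule in (8) with any rule that has $N_L'>0$ and $G'\ge0$. This gives

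$$G^\rho(S^*)^{1-\rho}\ge (G')^\rho(N_L')^{1-\rho}.$$

Such rules come arbitrarily close to the maximal gap, by mixing with an efficient rule that ignores signals. Since $\rho\to1$, the stable gap converges to the maximal one.

The stable rule maximizes $N_H+\alpha G$, so its $N_H$ is at least that of every gap-maximizing rule. This identifies the limit of $(N_H,N_L)$. The claim follows from (9), since $\ell\to0$. ∎

### A.3 Omitted Proofs for Section 7

**Lemma 3.** *Suppose that an IC contract has $S\ge S^*-\varepsilon$ and $\Delta_\nu\ge(1-\nu/\mu+\eta)S^*$ at $\nu=\nu_1$ and $\nu=\mu$, where $\eta>0$. Then every stable profile satisfies $|\Pi_k-\nu_kS^*|\le\varepsilon(1+1/\eta)$.*

*Proof.* Both sides of the bound on $\Delta_\nu$ are affine, so it also holds at $\hat\nu$. Hence

$$V\ge S^*-\varepsilon+\lambda(1-\hat\nu/\mu+\eta)S^* .$$

By (10) and feasibility, $B\le\bar S\le S^*$. Substituting the expression for $V$ in (10) gives

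$$(S^*-\bar S)+\lambda\eta S^*\le\varepsilon .$$

Therefore $S^*-\bar S\le\varepsilon$ and $0\le\bar S-B\le\lambda S^*\le\varepsilon/\eta$. The result follows from $\Pi_k=\nu_k\bar S+(\mu-\nu_k)(\bar S-B)$. ∎

**Proof of Proposition 3.** In both cases we serve for $t=\lceil\delta T\rceil$ periods, for a fixed $\delta>0$. We then either serve to the end or stop.

*Gradual learning.* Here $S^*=T$. Take $\delta<\ell$, and fix a signal that is more likely under $H$. Continue if its empirical frequency exceeds the midpoint of its two probabilities. By Hoeffding's inequality, both error probabilities are exponentially small in $T$. Set $p=u$ and $n=0$. Then $S^*-S$ is exponentially small, $J=0$, and

$$D/S^*\to1-\delta>1-\ell .$$

*Conclusive rewards.* Here $S^*=rT$. Take $\delta$ with $(1-\delta)\underline v>1-\ell$, and let $z=(1-r)^t$. Continue if a reward has been reported. Charge nothing on stopping. On continuing, charge

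$$p=r(T-t)\underline v,\qquad n=z\,r(T-t)(1-\underline v).$$

Reports matter only through the decision to continue. A buyer who has seen a reward weakly gains from continuing, since $v\ge\underline v$. For one who has not, continuing changes the objective by $zr(T-t)(1-\underline v)-n=0$. So the contract is IC. Both $S^*-S=zr(T-t)$ and $J=(1-z)zr(T-t)(1-\underline v)$ are exponentially small, and

$$D/S^*\to(1-\delta)\underline v>1-\ell .$$

In both cases, the limit of $\Delta_{\nu_1}/S^*$ exceeds $(1-\nu_1)(1-\ell)=\rho$, and the limit of $\Delta_\mu/S^*$ is positive. For large $T$, Lemma 3 therefore applies with a fixed $\eta>0$ and an exponentially small $\varepsilon$. Stable payoffs lie in $[0,S^*]$: they are positive by (4), and $\Pi_k=\mu\bar S+(\nu_k-\mu)B\le\bar S$. So enlarging $C$ covers the remaining horizons $T\ge2$. ∎
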